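# Muon with Bounded Polynomial Degree: The Price of Shallow Orthogonalization in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Tsuchiya showed that Muon with $O(\log(1/\epsilon))$ Newton–Schulz iterations per step reaches a $(\rho,\epsilon)$-stationary point of a nonsmooth nonconvex function of an $r\times n$ matrix in $T_\star\asymp r\rho^{-1}\epsilon^{-3}$ gradient queries. We determine the cost of orthogonalizing less, for wide matrices and small $\epsilon$. Among all methods whose iterates are matrix polynomials of degree at most $d$ in past gradients, the optimal complexity is $\Theta(T_\star\max\{1,\sqrt r/d\})$. The lower bound holds with exact gradients and arbitrary adaptive coefficients. Consequently, the Newton–Schulz depth needed for the optimal rate is $\Theta(\log r)$, independently of $\epsilon$. Under the fixed normalization of Li and Tsuchiya, the dependence on $\epsilon$ is unavoidable: removing $k$ iterations from their depth multiplies the optimally tuned complexity by $\Theta(\min\{(15/8)^k,\sqrt r\})$.

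## 1 Introduction

Muon (Jordan et al., 2024) spends a few matrix multiplications per step to flatten the singular values of its momentum. The multiplications evaluate an odd polynomial, usually by Newton–Schulz iterations. The degree of this polynomial measures how far the method goes beyond momentum SGD, which has degree one.

Li and Tsuchiya (2026) proved that finitely many iterations give stationarity guarantees without smoothness. They divide the momentum by a fixed gradient bound $G_{\rm op}$ and use depth $\log_{15/8}(rG_{\rm op}/\epsilon)+O(1)$. This depth balances two terms of a regret upper bound. The analysis does not show that it is needed, either by their algorithm or by any other.

Existing lower bounds do not decide this. Polynomial approximation theory limits how accurately the polar factor can be computed, but an optimizer need not compute it accurately. Standard oracle lower bounds do not charge for matrix multiplications. We therefore ask:

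> *How many gradients does nonsmooth nonconvex matrix optimization require when the amount of orthogonalization is limited?*

### 1.1 Contributions of this paper

We give matching upper and lower bounds. Let $T_\star=r\Gamma^2\Delta/(\rho\epsilon^3)$, where $\Gamma^2$ bounds the second moment of the gradients and $\Delta$ bounds the initial gap.

**Theorem 1.1** (Informal version of Theorems 4.1, 4.3 and 4.4). *For small $\epsilon$ and sufficiently wide matrices:*

1. *The optimal query complexity of methods of degree $d$ is*
$$\Theta\big(T_\star\max\{1,\sqrt r/d\}\big).$$
2. *For depths $q$ with $(15/8)^q\le rG_{\rm op}/\epsilon$, optimally tuned Muon with fixed normalization has complexity*
$$\Theta\Big(T_\star\min\Big\{\sqrt r,\ \frac{rG_{\rm op}}{(15/8)^q\,\epsilon}\Big\}\Big).$$

Thus no polynomial method improves the query bound of Li and Tsuchiya. For their algorithm, the depth cannot be lowered by more than an additive constant without losing that bound. With restarts, depth $O(\log r)$ suffices, and no choice of coefficients or normalization improves this order. The total worst-case benefit of orthogonalization over methods of degree one is a factor $\Theta(\sqrt r)$.

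**Technical contributions.** The lower bounds use two linear forms that agree, exactly or up to a constant factor, at every point the method can reach. Their nuclear norms are very different. The gradient of the hard objective points along the form with large nuclear norm. The other form decides when this gradient switches off, and it changes little within an operator-norm ball. The large gradient therefore persists around each iterate, although the method can extract little decrease from it. A short recursion then hides each new descent direction for order $r\Gamma^2/\epsilon^2$ queries.

The upper bound interpolates a band-limited spectral map at nodes adapted to the spectrum. The resulting update need not be the gradient of a potential. We control its regret by holding the polynomial term fixed over short epochs and adding a linear correction.

### 1.2 Related work

**Muon on nonsmooth objectives.** Parshakova et al. (2026) and Lai et al. (2026) give nonconvergence examples for Muon. Jiang et al. (2026), Li and Tsuchiya (2026), and Liu et al. (2026) obtain rates for smoothed or clipped updates. Our upper bounds use the online-to-nonconvex conversion of Cutkosky et al. (2023) and the spectral potentials of Li and Tsuchiya. Zhang and Cutkosky (2024) already showed that randomly scaled momentum SGD has optimal dependence on the accuracy in Euclidean geometry.

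**Oracle lower bounds.** The closest result is due to Kornowski (2026). He proves the Euclidean bound $\Omega(\rho^{-1}\epsilon^{-3})$ for zero-respecting methods with exact gradients. Our construction shares his two-level organization of the zero-chains of Carmon et al. (2020), and his use of a single test direction to control distant gradients. The functions we use are different.

For smooth objectives, Hübler et al. (2026) and Zhang and Lin (2026) prove rank-dependent lower bounds, and Tao et al. (2026) separate exact-polar Muon from SGD and momentum SGD. These bounds do not depend on the degree of the update.

**Polynomial spectral maps.** Amsel et al. (2026) and Topollai and Choromanska (2026) optimize polynomial approximations of the polar factor. Building hard spectra from extremal polynomial problems is classical (Nemirovsky, 1992). So is placing polynomial roots at outlying eigenvalues (Axelsson and Lindskog, 1986). We use both ideas.

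## 2 Optimization setting and polynomial methods

**Notation.** Matrices lie in $\mathbb R^{r\times n}$ with $r\le n$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. If $h(0)=0$, then $\mathcal H_h(S)$ applies $h$ to the singular values $\sigma_1(S)\ge\dots\ge\sigma_r(S)$ and keeps the singular vectors. For an odd polynomial $p$, we write $p(S)=\mathcal H_p(S)$. This is a linear combination of the matrices $(SS^\top)^kS$. Asymptotic notation hides only absolute constants.

### 2.1 Objective and stationarity

All methods start at $W_0=0$.

**Assumption 2.1.** The objective $\mathcal L$ is differentiable and $\mathcal L(0)-\inf\mathcal L\le\Delta$. A query at $W$ uses fresh randomness and returns $G$ with $\mathbb E G=\nabla\mathcal L(W)$ and $\mathbb E\|G\|_{\rm F}^2\le\Gamma^2$.

**Definition 2.2** (Jiang et al., 2026). Let $\|\nabla\mathcal L(W)\|_*^{[\rho]}$ be the infimum of $\|\mathbb E\nabla\mathcal L(Y)\|_*$ over finitely supported $Y$ with $\mathbb EY=W$ and $\mathbb E\|Y-W\|_{\rm op}\le\rho$. The point $W$ is *$(\rho,\epsilon)$-stationary* if this infimum is at most $\epsilon$.

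Throughout, we assume
$$\epsilon\le10^{-4}\min\Big\{\frac{\Delta}{\sqrt r\,\rho},\ \frac{\rho\,\Gamma^2}{r^{3/2}\Delta}\Big\}.\tag{1}$$
Taking the geometric mean of the two terms gives $\epsilon\le10^{-4}\Gamma/r$.

### 2.2 Polynomial methods and Muon with fixed normalization

**Definition 2.3.** A *method of degree $d$* is an algorithm whose next query or output, after receiving $G_1,\dots,G_t$, belongs to
$$\operatorname{span}\big\{G_{i_1}G_{i_2}^\top G_{i_3}\cdots G_{i_{2k}}^\top G_{i_{2k+1}}:\ 2k+1\le d,\ \ i_1,\dots,i_{2k+1}\le t\big\}.$$
The coefficients may be random and may depend on anything, including the objective.

Degree one is the usual linear-span model. Muon with $q$ quintic iterations has degree $5^q$, whatever its coefficients, scalar normalization, momentum rule and step sizes.

Let $f(y)=\frac{15}8y-\frac54y^3+\frac38y^5$, $A=15/8$ and $K=A^q$. Let $h_q$ be the $q$-fold composition of $f$ on $[0,1]$, extended by $1$ on $[1,\infty)$. Since $f'(y)=A(1-y^2)^2$, the map $h_q$ is nondecreasing, concave and $K$-Lipschitz. Li and Tsuchiya (2026, proof of Lemma D.1) show that $h_q(y)\ge1-(1-y)^K$ on $[0,1]$. Hence
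$$\frac{Ky}{1+Ky}\le h_q(y)\le\min\{1,Ky\}\qquad(y\ge0).\tag{2}$$

Fix $G_{\rm op}\ge\Gamma/\sqrt r$. For oracles satisfying $\|G\|_{\rm op}\le G_{\rm op}$, *Muon with fixed normalization* starts from $M_0=0$ and sets
$$X_t=-D_t\mathcal H_{h_q}(M_{t-1}/G_{\rm op}),\qquad W_t=W_{t-1}+X_t,\qquad M_t=\beta_tM_{t-1}+(1-\beta_t)G_t.\tag{3}$$
The gradient $G_t$ is queried at a point $\widetilde W_t$ of the segment $[W_{t-1},W_t]$. The output is a convex combination of the iterates. We allow arbitrary adaptive choices of $D_t\ge0$, $\beta_t\in[0,1]$, $\widetilde W_t$ and the output. The algorithm of Li and Tsuchiya is a special case.

## 3 A lower bound for a general pair of spectra

This section constructs the objective behind both lower bounds. Section 4 chooses its spectra.

### 3.1 Aligned points and the query bound

**Definition 3.1.** Let $r^{-1/2}\le\theta\le1$. Diagonal matrices $\Sigma,Z\in\mathbb R^{r\times r}$ form a *$\theta$-pair* if
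$$\|\Sigma\|_*\le2r,\qquad\|Z\|_*\le\theta r,$$
and $(\Sigma_{ii},Z_{ii})=(1,0)$ for at least $r/2$ indices $i$. We also admit the *trivial pair* $\Sigma=Z=I$ with $\theta=1$.

Given a $\theta$-pair, put
$$\gamma=12\epsilon,\qquad\mu=2\theta\rho,\qquad L=\frac2\theta,\qquad J=\Big\lfloor\frac{\Delta}{25\gamma\mu}\Big\rfloor,\qquad N=\Big\lfloor\frac{r\Gamma^2}{4\gamma^2}\Big\rfloor.$$
By (1), we have $J\ge L^2$, $N\ge1$ and $JN=\Theta(T_\star/\theta)$.

Let $n=rJ(N+1)$. Split $W$ into $r\times r$ blocks $W_{j,l}$, with $j\le J$ and $l\le N+1$, ordered lexicographically. We call $W_{j,N+1}$ the *main block* of stage $j$ and the others its *delay blocks*. Define
$$x_{j,l}=\frac{\sqrt N\operatorname{tr}W_{j,l}}{r\mu}\quad(l\le N),\qquad u_j=\frac{\langle\Sigma,W_{j,N+1}\rangle}{r\mu},\qquad v_j=\frac{\langle Z,W_{j,N+1}\rangle}{r\mu}.\tag{4}$$
A point is *aligned* if, for every $j$, either $u_j=v_j$ or $0\le v_j\le u_j\le3v_j$.

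Let $\chi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$.

**Theorem 3.2.** *For every $\theta$-pair there is a $C^1$ objective with $\mathcal L(0)-\inf\mathcal L\le\Delta$ and $\|\nabla\mathcal L\|_{\rm op}\le\Gamma/\sqrt r$ everywhere, with the following properties.*

*(a) At an aligned point, the delay blocks of $\nabla\mathcal L$ are multiples of $I$. Its $j$th main block is $-(\gamma/r)a_j\Sigma$ for a scalar $a_j$.*

*(b) At an aligned point with $u\ge0$, we have $0\le a_j\le2$. Moreover:*

- *$a_j\ge1/2$ if $1\le u_j\le18$;*
- *$a_j=1-\chi(u_j-18)$ if $u_j\ge18$;*
- *$a_j=0$ if $j\ge2$, $u_j=0$ and $u_{j-1}\le1$.*

*(c) Suppose a method of any degree makes at most $JN$ exact gradient queries, and its queries and output $W$ are aligned. Then $\|\nabla\mathcal L(W)\|_*^{[\rho]}>2\epsilon$.*

The gradient bound ensures that the exact oracle satisfies both Assumption 2.1 and $\|G\|_{\rm op}\le G_{\rm op}$.

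### 3.2 Proof of Theorem 3.2

We first build a function of independent variables $(x,u,v)$ and then substitute (4).

#### 3.2.1 Delaying a direction

For $0<\tau\le1$, let $\psi(t)=\int_0^t(1-|s|/\tau)_+\,ds$. For $x\in\mathbb R^N$ and $u\in\mathbb R$, define
$$y_{N+1}=u,\qquad y_l=y_{l+1}+\psi(x_l-y_{l+1}),\qquad\delta(x,u)=y_1-u-N\tau.$$
The value of $y_1$ is almost $u$, but its gradient reveals $x_1,\dots,x_N$ before it reveals $u$.

**Lemma 3.3.** *We have $-2N\tau\le\delta\le0$, and $\nabla y_1$ is a probability vector. If $x_l=\dots=x_N=u=0$ for some $l\le N$, then the derivatives of $y_1$ in $x_{l+1},\dots,x_N,u$ vanish.*

*Proof.* The first claim follows from $|\psi|\le\tau$. For the second, note that
$$\nabla y_l=\psi'\,\nabla x_l+(1-\psi')\nabla y_{l+1},$$
where $\psi'\in[0,1]$ is evaluated at $x_l-y_{l+1}$. Under the last hypothesis, $x_l=y_{l+1}=0$, so $\nabla y_l=\nabla x_l$. Then $\nabla y_1$ is a combination of $\nabla x_1,\dots,\nabla x_l$. ∎

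#### 3.2.2 Linking the stages

Let $\omega(t)=\int_{-\infty}^t\chi$, so that $(t-\frac12)_+\le\omega(t)\le t_+$. With the convention $u_0=v_0=4$, define
$$\begin{aligned}
\phi(u,v)&=u-\omega\big(u-18-L+L\chi(v-5)\big),\\
g_j&=\chi\big(u_j+\omega(v_j-u_j)-1\big),\\
\kappa_j&=\chi(u_{j-1}-1)\prod_{i=j}^J\big(1-\chi(u_i)\big),\\
H&=\sum_{j=1}^J\Big[\phi(u_j,v_j)-(1-g_{j-1})\psi(u_j)+\kappa_j\,\delta(x_j,u_j)\Big],\\
F&=\omega(24J-H).
\end{aligned}$$
The term $\phi$ supplies the slope of stage $j$. The next term hides that slope until stage $j-1$ has advanced, and the last term delays its discovery. At most one $\kappa_j$ is nonzero, because $\kappa_j\ne0$ implies $u_{j-1}>1$.

Differentiation gives
$$\begin{aligned}
\partial_{u_j}H&=\partial_u\phi(u_j,v_j)-(1-g_{j-1})\psi'(u_j)+\kappa_j\,\partial_u\delta(x_j,u_j)+\xi_j,\\
\partial_{v_j}H&=\partial_v\phi(u_j,v_j)+\xi_j',\\
\nabla_{x_j}H&=\kappa_j\nabla_x\delta(x_j,u_j).
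\end{aligned}\tag{5}$$
Here $\xi_j$ and $\xi_j'$ collect the terms in which the derivative falls on some $g_i$ or $\kappa_i$. The gradients of $g_i$ and $\kappa_i$ are globally bounded independently of $\tau$, while $|\psi|\le\tau$ and $|\delta|\le2N\tau$. We can therefore fix $\tau$ so that, everywhere,
$$|\xi_j|,\ |\xi_j'|\le\tfrac1{10},\qquad\Big|H-\sum_j\phi(u_j,v_j)\Big|\le1.$$

Call $(x',u',v')$ *close* to $(x,u,v)$ if $\|u'-u\|_2\le L$ and $\|v'-v\|_\infty\le1$.

**Lemma 3.4.** *The function $F$ has the following properties.*

1. *$F\ge0$ and $F(0)\le25J$. Everywhere, $|\partial_{u_j}F|\le3$, $|\partial_{v_j}F|\le2L$ and $\|\nabla_xF\|_2\le1$.*
2. *At aligned points, $\nabla_vF=0$. The numbers $a_j=-\partial_{u_j}F$ satisfy Theorem 3.2(b).*
3. *Order the variables as $x_{1,1},\dots,x_{1,N},u_1,x_{2,1},\dots,u_J$. At an aligned point where all variables from position $t$ onward vanish, the derivatives of $F$ after position $t$ vanish.*
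4. *Let $b_j=-\partial_{u_j}F-\sum_l\partial_{x_{j,l}}F$. Then $b_j\ge-1/10$ everywhere. For each aligned point with $v_J=0$, there is a $j$ such that $b_j\ge9/10$ at all close points.*

*Proof.* Part 1 follows from (5), Lemma 3.3, $0\le\chi'\le3/2$, and the fact that at most one $\kappa_j$ is nonzero.

We next show that $\nabla F=-\nabla H$ at every point $(x',u',v')$ close to an aligned point $(x,u,v)$. If $v_j\ge7$, then $v_j'\ge6$, so $\phi(u_j',v_j')\le18.5$. Otherwise $u_j\le21$, so $\phi(u_j',v_j')\le u_j'\le21+|u_j'-u_j|$. Thus $H\le21J+\sqrt JL+1\le23J$, and $\omega'(24J-H)=1$.

*Part 2.* At an aligned point, $v_j\le u_j$. Hence $g_j=\chi(u_j-1)$ and $\partial_{v_j}g_j=0$. Also, either $u_j\le18$ or $v_j>6$. In both cases,
$$\partial_v\phi=0,\qquad\partial_u\phi=1-\chi(u_j-18).$$
This proves $\nabla_vF=0$. The bound $a_j\le2$ follows from (5) and $\partial_u\delta\in[-1,0]$.

Suppose $0\le u_j\le1$. Then $\chi'(u_j-1)=0$, so $\xi_j=\sum_{i\le j}\delta(x_i,u_i)\,\partial_{u_j}\kappa_i$. Both factors in each term are nonpositive, so $\xi_j\ge0$. Since $\kappa_j\le g_{j-1}$,
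$$a_j\ge1-(1-g_{j-1})-\kappa_j\ge0.$$
If $u_j=0$, then $\xi_j=0$. If also $u_{j-1}\le1$, then $g_{j-1}=\kappa_j=0$, so $a_j=0$.

Suppose $u_j\ge1$. Then $\psi'(u_j)=\kappa_j=0$, so $a_j=1-\chi(u_j-18)+\xi_j$. Since $\xi_j=0$ for $u_j\ge2$, the remaining claims follow.

*Part 3.* Let position $t$ belong to stage $j$. Then $u_i=0$ and $\xi_i=0$ for $i\ge j$. For $i>j$ we have $g_{i-1}=\kappa_i=0$, so all derivatives in stage $i$ vanish. If position $t$ is that of $x_{j,l}$, Lemma 3.3 handles the later delay variables and gives $\partial_u\delta=-1$. Since $\kappa_j=g_{j-1}$, we also get $a_j=1-(1-g_{j-1})-\kappa_j=0$.

*Part 4.* The partial derivatives of $\delta$ sum to zero. Therefore
$$b_j=\chi(24J-H)\big[\partial_u\phi(u_j,v_j)-(1-g_{j-1})\psi'(u_j)+\xi_j\big].$$
We have $\partial_u\phi\ge0$ everywhere, and $\partial_u\phi=1$ wherever $\psi'(u_j)\ne0$. Hence $b_j\ge-1/10$.

Given an aligned point with $v_J=0$, take the first $j\ge1$ with $v_j\le4$. Every close point has $v_{j-1}'\ge3$, $v_j'\le5$ and $u_j'\le12+L$. At such a point $g_{j-1}=1$ and $\partial_u\phi=1$, so $b_j\ge9/10$. ∎

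#### 3.2.3 Passing to matrices

*Proof of Theorem 3.2.* Set $\mathcal L(W)=\gamma\mu F(x,u,v)$, using (4). Its initial gap is at most $25\gamma\mu J\le\Delta$. The delay blocks and main blocks of its gradient are, respectively,
$$\frac{\gamma\sqrt N}{r}\,\partial_{x_{j,l}}F\cdot I,\qquad\frac\gamma r\big(\partial_{u_j}F\cdot\Sigma+\partial_{v_j}F\cdot Z\big).$$
By Lemma 3.4(1), each main block has operator norm at most $10\gamma$. Thus
$$\|\nabla\mathcal L\|_{\rm op}\le\frac{\gamma\sqrt N}r+10\gamma\sqrt J\le\frac{\Gamma}{2\sqrt r}+\sqrt{\frac{24\epsilon\Delta}{\theta\rho}}\le\frac\Gamma{\sqrt r},$$
where the last step uses (1) and $\theta\ge r^{-1/2}$. Lemma 3.4(2) gives (a) and (b).

For (c), a block that vanishes in all past gradients vanishes in every product of Definition 2.3. By Lemma 3.4(2), Lemma 3.4(3) and induction, $G_t$ is supported on the first $t$ blocks. After at most $JN$ queries, the output $W$ therefore has $v_J=0$. Take $j$ from Lemma 3.4(4).

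Every $Y$ with $\|Y-W\|_{\rm op}\le2\rho$ is close to $W$. Indeed, each $v_i$ changes by at most $2\rho\|Z\|_*/(r\mu)\le1$. For a unit vector $c\in\mathbb R^J$, the matrix $[c_1\Sigma\ \cdots\ c_J\Sigma]$ has nuclear norm $\|\Sigma\|_*$. So $u$ changes by at most $2\rho\|\Sigma\|_*/(r\mu)\le L$ in Euclidean norm.

Let $\Pi$ be the diagonal projector onto the indices with $(\Sigma_{ii},Z_{ii})=(1,0)$. For the trivial pair, take $\Pi=I$; in that case every matrix is aligned, so $\nabla_vF=0$ at every matrix. Define $U$ to vanish outside stage $j$, with delay blocks $I/\sqrt N$ and main block $r\Pi/\operatorname{tr}\Pi$. Then
$$\|U\|_{\rm op}\le\sqrt5,\qquad\langle-\nabla\mathcal L(Y),U\rangle=\gamma\,b_j(Y)\quad\text{for every }Y.$$
If $\mathbb E\|Y-W\|_{\rm op}\le\rho$, Markov's inequality shows that $Y$ is close to $W$ with probability at least $1/2$. Hence
$$\|\mathbb E\nabla\mathcal L(Y)\|_*\ge\frac{\gamma}{\sqrt5}\Big(\frac9{20}-\frac1{20}\Big)>2\epsilon.\qquad∎$$

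## 4 Tight complexity bounds for polynomial methods and Muon

The lower bounds are proved here. The upper bounds are proved in Appendix B.

### 4.1 Lower bound for methods of degree $d$

**Theorem 4.1.** *For every $d\ge1$ there are an integer*
$$T=\Theta\big(T_\star\max\{1,\sqrt r/d\}\big)$$
*and an objective on $\mathbb R^{r\times n}$, with $n=O(rT)$, whose exact gradient oracle satisfies Assumption 2.1. On this objective, every method of degree $d$ that makes at most $T$ queries outputs a point with $\|\nabla\mathcal L(W)\|_*^{[\rho]}>2\epsilon$.*

We need a pair that odd polynomials of degree $d$ cannot distinguish.

**Lemma 4.2.** *If $6d\le\sqrt r$, there is a $(6d/\sqrt r)$-pair such that $\langle\Sigma,p(\Sigma)\rangle=\langle Z,p(\Sigma)\rangle$ for every odd polynomial $p$ of degree at most $d$.*

*Proof.* Put $s_i=\sqrt r\sin(\pi i/(4d))$ for $1\le i\le2d$. Given $p$, let $Q(t)=p(\sqrt r\sin t)$ and $m=\max_i|p(s_i)|$. The function $Q$ is a trigonometric polynomial of degree at most $d$, so Bernstein's inequality gives $\|Q'\|_\infty\le d\|Q\|_\infty$.

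Since $p$ is odd, $|Q|\le m$ on the grid $\frac{\pi}{4d}\mathbb Z$. Every real number is within $\pi/(8d)$ of this grid. Thus $\|Q\|_\infty\le m+\frac\pi8\|Q\|_\infty$, which gives $\|Q\|_\infty\le2m$. Using $Q(0)=0$,
$$|p(1)|\le2dm\arcsin(r^{-1/2})\le\frac{\pi d}{\sqrt r}\,m.$$
By the Hahn–Banach theorem, there are weights $w_i$ with $\sum_i|w_i|\le\pi d/\sqrt r$ such that $p(1)=\sum_iw_ip(s_i)$ for all such $p$. Set
$$\Sigma=\operatorname{diag}(s_1,\dots,s_{2d},1,\dots,1),\qquad Z_{ii}=\begin{cases}s_i+(r-2d)w_i,&i\le2d,\\0,&i>2d.\end{cases}$$
The required identity holds by the choice of the weights. Finally, $2d\le r/2$, $\|\Sigma\|_*\le2d\sqrt r+r\le2r$, and $\|Z\|_*\le(2+\pi)d\sqrt r\le6d\sqrt r$. ∎

*Proof of Theorem 4.1.* If $6d>\sqrt r$, use Theorem 3.2 with the trivial pair, for which every point is aligned.

Otherwise use the pair of Lemma 4.2. Suppose the first $t$ queries are aligned. By Theorem 3.2(a), every product $G_iG_k^\top$ with $i,k\le t$ lies in $\operatorname{span}\{I,\Sigma^2\}$. Each main block of the next query or output is therefore $p(\Sigma)$ for an odd polynomial $p$ of degree at most $d$. Lemma 4.2 gives $u=v$ at that point. By induction, all queries and the output are aligned, and Theorem 3.2(c) applies. ∎

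### 4.2 A matching upper bound

**Theorem 4.3.** *Under Assumption 2.1, for every $n\ge r$, the guarantee $\mathbb E\|\nabla\mathcal L(W)\|_*^{[\rho]}\le\epsilon$ is attained by:*

*(a) a method of degree $d$ with $O(T_\star\max\{1,\sqrt r/d\})$ queries, for any $d\ge1$;*

*(b) a method with $O(T_\star)$ queries whose only matrix multiplications are at most $\lceil\log_Ar\rceil$ Newton–Schulz iterations per query, applied to a linear combination of gradients.*

By Theorem 4.1, applying $q$ quintic iterations to linear combinations of gradients can give complexity $O(T_\star)$ only if $q\ge\frac12\log_5r-O(1)$. Together with (b), this identifies the necessary and sufficient depth as $\Theta(\log r)$.

### 4.3 Sample complexity of Muon with fixed normalization

With fixed normalization, a much greater depth is needed, because $h_q$ is nearly linear on small inputs.

**Theorem 4.4.** *Let $\Lambda=rG_{\rm op}/(A^q\epsilon)$.*

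*(a) There is an objective, with exact gradients satisfying Assumption 2.1 and $\|G\|_{\rm op}\le G_{\rm op}$, on which every run of (3) needs*
$$\Omega\big(T_\star\max\{1,\min\{\sqrt r,\Lambda\}\}\big)$$
*queries to output a $(\rho,2\epsilon)$-stationary point.*

*(b) Suppose $\Lambda\ge1$, Assumption 2.1 holds, and $\|G\|_{\rm op}\le G_{\rm op}$. With suitable constant $\beta$ and $D$, iteration (3) outputs a $(\rho,\epsilon)$-stationary point with probability at least $1/2$ after $O(T_\star\min\{\sqrt r,\Lambda\})$ queries.*

The depth in Li and Tsuchiya (2026, Theorem 5.3) corresponds to $\Lambda=\Theta(1)$. Removing $k$ iterations from it therefore costs a factor $\Theta(\min\{A^k,\sqrt r\})$.

*Proof of (a).* Put $R=\min\{\sqrt r,\Lambda/2400\}$. If $R<2$, the trivial pair gives the claim. Otherwise apply Theorem 3.2 to the $(2/R)$-pair
$$\Sigma=\operatorname{diag}(R,1,\dots,1),\qquad Z=\operatorname{diag}\big((R^2+r-1)/R,\,0,\dots,0\big).$$
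It suffices to show that every step lies in the convex cone
$$\mathcal C=\{W:\ 0\le v_j\le u_j\le3v_j\text{ for all }j\}.$$

Let $a(s)\in\mathbb R^J$ be the vector of Theorem 3.2(a) at query $s$. Set $m(0)=0$ and $m(s)=\beta_sm(s-1)+(1-\beta_s)a(s)$. We prove by induction that $X_s\in\mathcal C$ and that $u(X_s)$ is a nonnegative multiple of $m(s-1)$. This holds for $X_1=0$. Assume it for all $s\le t$.

*Step 1: the stages start in order.* Along the polygonal path from $W_0$ to $W_t$, every $u_i$ is nondecreasing. As long as $u_i\le1$, Theorem 3.2(b) and induction over the preceding queries give $a_{i+1}=m_{i+1}=u_{i+1}=0$. In particular, at most one coordinate of $u$ lies in $(0,1]$ at any point of the path.

*Step 2: $\|a(t)\|_2\le200$.* Let $1,\dots,k$ be the stages with $u_i(\widetilde W_t)>1$. Then $a_i(t)=0$ for $i>k+1$. Fix $j<k$ with $a_j(t)>0$, so that $u_j(\widetilde W_t)<19$.

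Consider $i>j$ and $s\le t$. If $u_j(\widetilde W_s)\le1$, then $a_i(s)=0$. Otherwise, Theorem 3.2(b) and the monotonicity of $u_j$ give $a_j(s)\ge a_j(t)/4$. In both cases,
$$a_j(s)\ge\frac{a_j(t)}8\,a_i(s).$$
The same inequality holds between $m_j(s)$ and $m_i(s)$, and hence between the speeds of $u_j$ and $u_i$ along the path.

By Step 1, the coordinates $u_{j+1},\dots,u_k$ cross $(0,1)$ on disjoint parts of the path before $\widetilde W_t$. Thus $19>(k-j)a_j(t)/8$, and
$$\|a(t)\|_2^2\le8+152^2\sum_{i\ge1}i^{-2}<200^2.$$
The argument also applies to earlier queries, so $\|m(t)\|_2\le200$.

*Step 3: the next step lies in $\mathcal C$.* By Theorem 3.2(a), $M_tM_t^\top$ is a nonnegative multiple of $I$ plus $(\gamma/r)^2\|m(t)\|_2^2\Sigma^2$. So $M_t/G_{\rm op}$ has orthogonal rows. The first has length $z_1$ and the others have a common length $z_2$, where
$$0\le z_1-z_2\le\frac{200\gamma R}{rG_{\rm op}}\le\frac1K.$$
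Let $\lambda_i=h_q(z_i)/z_i$, interpreted as $K$ when $z_i=0$. Concavity and (2) give
$$1\ge\frac{\lambda_1}{\lambda_2}\ge\frac{\max\{1,Kz_2\}}{2+Kz_2}\ge\frac13.$$
The spectral map multiplies the first row by $\lambda_1$ and the others by $\lambda_2$. For a scalar $c\ge0$ independent of $j$, it follows that
$$\begin{aligned}
u_j(X_{t+1})&=c\,m_j(t)\big(\lambda_1R^2+\lambda_2(r-1)\big),\\
v_j(X_{t+1})&=c\,m_j(t)\,\lambda_1(R^2+r-1).
\end{aligned}$$
Since $m(t)\ge0$, this completes the induction. Theorem 3.2(c) now gives the bound $JN=\Omega(T_\star R)$. ∎

## 5 Conclusion and future work

Within the class of polynomial methods, query complexity falls in inverse proportion to the degree until the degree reaches order $\sqrt r$. At that point it equals the bound of Li and Tsuchiya and cannot fall further. The $\log(1/\epsilon)$ term in their depth is necessary under fixed normalization and can be removed by restarts.

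The lower bounds need a number of columns that grows with the query budget, and they assume exact arithmetic. The degree restriction excludes entrywise operations, random matrix perturbations, and unlimited feedback of polynomial outputs into later polynomial evaluations. We have not determined the tradeoff for square matrices or smooth objectives, nor the complexity of (3) when $\Lambda\ll1$.

## Appendix A Auxiliary lemmas

**Lemma A.1.** *Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing and $\ell$-Lipschitz, with $h(0)=0$. Put $\Psi_h(S)=\sum_i\int_0^{\sigma_i(S)}h$. Then*
$$\Psi_h(S+V)\le\Psi_h(S)+\langle\mathcal H_h(S),V\rangle+\frac\ell2\|V\|_{\rm F}^2.$$

*Proof.* We have $\nabla\Psi_h=\mathcal H_h$ (Lewis, 1995, Theorem 3.1). This map is $\ell$-Lipschitz in the Frobenius norm (Andersson et al., 2016, Proposition 4.1 and Theorem 4.2). Integrate along the segment from $S$ to $S+V$. ∎

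The next lemma is the conversion of Cutkosky et al. (2023).

**Lemma A.2.** *Under Assumption 2.1, let $W_t=W_{t-1}+X_t$, where $X_t$ is bounded and determined by the past. Query $G_t$ at a uniform point $\widetilde W_t\in[W_{t-1},W_t]$. Then*
$$-\sum_{t\le T}\mathbb E\langle G_t,X_t\rangle\le\Delta.$$
*For a fixed window of $B$ consecutive rounds, let $\bar W$, $\bar G$ and $\bar\nabla$ be the averages of $\widetilde W_t$, $G_t$ and $\nabla\mathcal L(\widetilde W_t)$. Then $\mathbb E\|\bar G-\bar\nabla\|_*\le\Gamma\sqrt{r/B}$. Whenever $\sum\|X_t\|_{\rm op}\le\rho$ over the window, $\|\nabla\mathcal L(\bar W)\|_*^{[\rho]}\le\|\bar\nabla\|_*$.*

*Proof.* Integration along the segment gives $\mathbb E\langle G_t,X_t\rangle=\mathbb E[\mathcal L(W_t)-\mathcal L(W_{t-1})]$, and these terms telescope. The oracle errors are martingale differences with second moment at most $\Gamma^2$. Their orthogonality and $\|\cdot\|_*\le\sqrt r\|\cdot\|_{\rm F}$ give the second claim. For the third, use the uniform distribution on the window's query points in Definition 2.2. ∎

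## Appendix B Deferred proofs from Section 4

### B.1 An online learner with an approximate spectral map

Let $h$ be nondecreasing and $1$-Lipschitz, with $h(0)=0$ and
$$\min\{y/2,1\}\le h(y)\le4\qquad(y\ge0).\tag{6}$$
Write $\Psi=\Psi_h$. For $0\le\theta\le1$, (6) gives $\int_0^y(\theta-h)\le\int_0^{2\theta}(\theta-s/2)\,ds=\theta^2$. Hence
$$\Psi(S)\ge\sum_i\big(\theta_i\sigma_i(S)-\theta_i^2\big)\qquad\text{for all }\theta_1,\dots,\theta_r\in[0,1].\tag{7}$$
Choosing $\theta_i=\sigma_i(S)/\|S\|_{\rm F}$, or $\theta_i=\mathbf 1\{i\le k\}$, yields
$$\|S\|_{\rm F}\le\Psi(S)+1,\qquad\sum_{i\le k}\sigma_i(S)\le\Psi(S)+k.\tag{8}$$

A *subroutine of capacity $C$* takes a matrix $S$ and does one of two things. It returns $Q$ with $\|Q-\mathcal H_h(S)\|_{\rm F}\le1/2$, or it reports overflow. It may report overflow only if $\Psi(S)\ge C$.

**Algorithm 1** (step size $\eta>0$). Start with $S=Q=V=0$. In round $t$:

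1. Play $Y_t=Q+2V$, receive $G_t$, and set $V\leftarrow V+\eta G_t$.
2. If $\|V\|_{\rm F}>1$, set $S\leftarrow S+V$ and $V\leftarrow0$, and call the subroutine on $S$ to update $Q$. On overflow, reset $S$ and $Q$ to zero.

**Lemma B.1.** *Let $C\ge1/4$ and $\theta=\min\{1,\sqrt{C/r}\}$. Algorithm 1 satisfies $\|Y_t\|_{\rm op}\le7$ and, for every $B$,*
$$\sum_{t\le B}\langle G_t,Y_t\rangle\ge\frac\theta2\Big\|\sum_{t\le B}G_t\Big\|_*-\frac{r\theta^2}\eta-\eta\sum_{t\le B}\|G_t\|_{\rm F}^2.$$

*Proof.* The norm bound follows from $4+\frac12+2\le7$.

Divide the rounds into *epochs*, which end at subroutine calls. Within an epoch, $S$ and $Q$ are fixed. If $V$ is the sum of $\eta G_t$ over the epoch, then
$$\sum_t\langle\eta G_t,Y_t\rangle+\sum_t\|\eta G_t\|_{\rm F}^2=\langle Q,V\rangle+\|V\|_{\rm F}^2.$$
By Lemma A.1, the right side is at least
$$\Psi(S+V)-\Psi(S)+\tfrac12\big(\|V\|_{\rm F}^2-\|V\|_{\rm F}\big).$$
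The last term is nonnegative for a completed epoch, and at least $-1/8$ for a final incomplete one.

Group the epochs into *runs*, which end at overflows. Let $S_i$ be the sum of $\eta G_t$ over run $i$. Telescoping gives
$$\sum_{t\le B}\langle\eta G_t,Y_t\rangle+\sum_{t\le B}\|\eta G_t\|_{\rm F}^2\ge\sum_i\Psi(S_i)-\tfrac18.$$
By (7), $\theta\|S_i\|_*\le\Psi(S_i)+r\theta^2$. A run that overflows has $\Psi(S_i)\ge C\ge r\theta^2$, so $\Psi(S_i)\ge\frac\theta2\|S_i\|_*$. For the final run, $\Psi\ge0$ gives $\Psi(S_i)\ge\frac\theta2\|S_i\|_*-r\theta^2/2$. Sum these bounds, apply the triangle inequality, and use $1/8\le r\theta^2/2$. ∎

### B.2 Two polynomial subroutines

**Lemma B.2.** *For suitable maps $h$ as in Section B.1:*

*(a) odd polynomials of degree at most $2k-1$ give a subroutine of capacity $k^2/4$, for every $k\ge1$;*

*(b) $q$ Newton–Schulz iterations give a subroutine of capacity $K=A^q$.*

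*Proof.* (a) Let $h$ be the odd function with
$$h'(y)=\frac{2(1-\cos y)}{y^2}=2\int_0^1(1-s)\cos(sy)\,ds.$$
We have $0\le h'\le\min\{1,4/y^2\}$. On $[0,2]$, we also have $h'\ge1-y^2/12\ge1/2$. These bounds imply (6). The integral formula gives $|h^{(i)}|\le1$ for every $i\ge1$.

Given $S$, choose $t_1,\dots,t_k\in[0,\|S\|_{\rm F}]$ to minimize $\|\nu(S)\|_{\rm F}$, where
$$\nu(y)=y\prod_{i=1}^k(y^2-t_i^2).$$
Report overflow if $\|\nu(S)\|_{\rm F}>(2k+1)!/2$. Otherwise return $p(S)$, where $p$ is the Hermite interpolant of $h$ at the $2k+1$ zeros of $\nu$, counted with multiplicity. By uniqueness, $p$ is odd, so its degree is at most $2k-1$. The interpolation remainder formula gives $|h(y)-p(y)|\le|\nu(y)|/(2k+1)!$. The returned matrix therefore has Frobenius error at most $1/2$.

Suppose $\Psi(S)<k^2/4$. Compare with the nodes $t_i=\sigma_i(S)$, taking $\sigma_i=0$ for $i>r$. Their polynomial vanishes at the $k$ largest singular values. At any other singular value $y$, its magnitude is at most $y\prod_{i\le k}\sigma_i^2$. By (8) and the arithmetic–geometric mean inequality, the minimizer satisfies
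$$\frac{\|\nu(S)\|_{\rm F}}{(2k+1)!}\le\frac{(k^2/4+1)(k/4+1)^{2k}}{(2k+1)!}.$$
The right side is $125/384$ for $k=1$ and $27/320$ for $k=2$. For $k\ge3$, the bound $(2k)!\ge(2k/e)^{2k}$ shows that it is at most $(k/4)(0.8)^{2k}<1/2$. So no overflow is reported.

(b) Let $h(y)=2h_q(y/(2K))$. This map is $1$-Lipschitz, and (2) gives $h(y)\ge2y/(2+y)$, which implies (6). If $\|S\|_{\rm F}\le2K$, then $q$ iterations compute $\mathcal H_h(S)$ exactly. Otherwise report overflow, in which case (8) gives $\Psi(S)\ge2K-1\ge K$. ∎

The coefficients in (a) depend only on the traces $\operatorname{tr}((SS^\top)^i)$ for $i\le2k+1$. The subroutine thus needs $O(k)$ matrix products and no singular value decomposition of $S$.

### B.3 Proof of Theorem 4.3

Take a subroutine of capacity $C$, let $\theta=\min\{1,\sqrt{C/r}\}$, and set
$$B=\Big\lceil\frac{100r\Gamma^2}{\epsilon^2}\Big\rceil,\qquad P=\Big\lceil\frac{28\Delta}{\theta\rho\epsilon}\Big\rceil,\qquad\eta=\frac\theta\Gamma\sqrt{\frac rB}.$$
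Run the procedure of Lemma A.2 for $P$ windows of $B$ rounds. Restart Algorithm 1 in each window and use $X_t=-\rho Y_t/(7B)$. Output $\bar W$ for a uniformly chosen window.

In each window, Lemma B.1 gives
$$\mathbb E\sum_t\langle G_t,Y_t\rangle\ge\frac{\theta B}2\,\mathbb E\|\bar G\|_*-2\theta\Gamma\sqrt{rB}.$$
By Lemma A.2, the left sides sum to at most $7B\Delta/\rho$. Each window has path length at most $\rho$, so the same lemma yields
$$\mathbb E\|\nabla\mathcal L(\bar W)\|_*^{[\rho]}\le\frac{14\Delta}{\theta\rho P}+5\Gamma\sqrt{\frac rB}\le\epsilon.$$
By (1), the number of queries is $BP=O(T_\star/\theta)$.

The matrix $S$ is always a linear combination of gradients. For (a), use Lemma B.2(a) with $k=\lceil d/2\rceil$. The method then has degree $d$, and $\theta\ge\min\{1,d/(4\sqrt r)\}$. For (b), use Lemma B.2(b) with $q=\lceil\log_Ar\rceil$, which gives $\theta=1$. ∎

### B.4 Proof of Theorem 4.4(b)

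Set
$$c=\frac{G_{\rm op}}K=\frac{\Lambda\epsilon}r,\qquad E=\frac{\epsilon}{256\Lambda},\qquad\zeta=\min\Big\{1,\sqrt{E/c}\Big\}=\min\Big\{1,\frac{\sqrt r}{16\Lambda}\Big\},$$
$$B=\Big\lceil\frac{2048r\Gamma^2}{\epsilon^2}\Big\rceil,\qquad\beta=1-\frac1B,\qquad D=\frac\rho{4B\zeta},\qquad T=\max\Big\{2B,\Big\lceil\frac{4\Delta}{DE}\Big\rceil\Big\}.$$
Then $T=O(T_\star\min\{\sqrt r,\Lambda\})$. Run (3) for $T$ rounds with uniform query points. Draw $s$ uniformly from $\{0,\dots,T-B-1\}$ and output $\bar W$ for the window $s+1,\dots,s+B$.

Let $Y_t=\mathcal H_{h_q}(M_t/G_{\rm op})$ and $e_t=\langle Y_t,M_t\rangle\ge0$. Lemma A.1, applied to $h(y)=h_q(y/G_{\rm op})$, gives
$$\Psi_h(M_t)-\Psi_h(M_{t-1})\le\frac{\langle Y_{t-1},G_t\rangle-e_{t-1}}B+\frac{\|G_t-M_{t-1}\|_{\rm F}^2}{2cB^2}.$$
Sum this inequality, using $\Psi_h\ge0=\Psi_h(M_0)$, the bound $\mathbb E\|G_t-M_{t-1}\|_{\rm F}^2\le4\Gamma^2$, and Lemma A.2. This gives
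$$\sum_{t<T}\mathbb Ee_t\le\frac\Delta D+\frac{2T\Gamma^2}{cB}\le\frac{TE}2.$$
Since $s$ takes at least $T/2$ values, $\mathbb Ee_{s+i}\le E$ for $0\le i\le B$.

By (2), $e_t\ge\sum_i\sigma_i(M_t)^2/(c+\sigma_i(M_t))$. The Cauchy–Schwarz inequality gives $\|M_t\|_*^2\le e_t(rc+\|M_t\|_*)$, and hence $\|M_t\|_*\le e_t+\sqrt{rce_t}$. Also by (2), $\|Y_t\|_{\rm op}\le\min\{1,\sqrt{e_t/c}\}$. Jensen's inequality now yields
$$\mathbb E\|M_{s+i}\|_*\le\frac\epsilon{256}+\frac\epsilon{16},\qquad\mathbb E\|Y_{s+i}\|_{\rm op}\le\zeta.$$

The momentum recursion implies
$$\bar G=M_{s+B}-M_s+\frac1B\sum_{i=0}^{B-1}M_{s+i}.$$
Therefore $\mathbb E\|\bar\nabla\|_*\le3(\epsilon/256+\epsilon/16)+\Gamma\sqrt{r/B}\le\epsilon/4$. The expected path length of the window is at most $BD\zeta=\rho/4$. By Markov's inequality, with probability at least $1/2$ the path length is at most $\rho$ and $\|\bar\nabla\|_*\le\epsilon$. On this event, Lemma A.2 shows that $\bar W$ is $(\rho,\epsilon)$-stationary. ∎
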